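\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath, amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf The Exact Approximability of Soft Bellman Residual Minimization with Weighted $L_p$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds for soft Bellman residual minimization in a weighted $L_p$-norm concern the global minimizer of a nonconvex objective. We determine how close a polynomial-time algorithm can come to that minimum. If some linear $Q$-function has residual $r$, then residual $\Psi(r)$ can be reached in polynomial time, where $\Psi$ is an explicit function of the discount factor, the temperature and the norm. Improving on $\Psi(r)$ by any fixed amount is NP-hard, for every $r$, every discount factor and every temperature. In the $L_\infty$ limit the best approximation factor is exactly $(1+\gamma)/(1-\gamma)$, and for the hard maximum the guarantee on the greedy policy loses exactly one factor of the horizon. We also show that gradient descent has no finite approximation factor, and give a corrected first-order method that attains the optimal factor from every starting point.
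\end{abstract}

\section{INTRODUCTION}

Bellman residual minimization (BRM) turns the approximate solution of a Markov decision process (MDP) into an optimization problem. Yang, Lim and Lee~\cite{yang} proposed to measure the residual of the soft Bellman operator in a weighted $L_p$-norm, a scheme they call PSBRM. For large $p$ they proved that the global minimizer is a quasi-optimal approximation of the soft optimal $Q$-function, with a constant that decreases to $(1+\gamma)/(1-\gamma)$. The purpose of the soft operator and of the finite exponent is to make the objective amenable to optimization. However, the objective is nonconvex even with linear features, and gradient methods are only known to reach stationary points~\cite{lee}. It is therefore unclear how well the objective can be minimized, and whether the exponent and the temperature help.

We answer these questions exactly. Let $\gamma$ be the discount factor, $\lambda$ the temperature and $w_{\min}$ the smallest weight. Consider the instances with $w_{\min}^{-1/p}\le\tau$ in which some linear $Q$-function has residual at most $r$. Unless $\mathrm P=\mathrm{NP}$, the infimum of the residuals that can be guaranteed in polynomial time is
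\begin{equation}\label{eq:intro}
\Psi(r)=r+\gamma\lambda\left(\ln\frac{e^z-1}{z}+\frac{z}{e^z-1}-1\right),
\qquad z=\frac{2\tau r}{\lambda(1-\gamma)} .
\end{equation}
The ratio $\Psi(r)/r$ tends to $1$ at high temperature and to $1+2\gamma\tau/(1-\gamma)$ at low temperature. Thus a larger exponent and a higher temperature both make the problem easier, by exactly the amount in~\eqref{eq:intro}, and neither makes exact minimization tractable.

\subsection{Related Works}

Residual methods go back to~\cite{schweitzer,baird}. Bounds on policy loss appear in~\cite{williams,singh}, and their $L_p$ versions with concentrability coefficients in~\cite{munos}. Lee and Yang~\cite{lee} studied the $L_2$ control residual, proving convergence to stationary points and local convexity near the optimal $Q$-function. The two-sided residual bound of~\cite{yang} implies that fitting the exact solution approximates the minimal residual within the constant of that paper, provided $p$ is large enough for contraction.

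On the complexity side, Patrascu et al.~\cite{patrascu} showed that minimizing the Bellman error is hard in factored MDPs. The closest work is that of Petrik and Zilberstein~\cite{petrik}, who proved NP-hardness for the $L_\infty$ residual of an explicitly given MDP with the hard maximum. Their reduction from satisfiability has a $\gamma$-dependent gap, so it already excludes some approximation factors in that setting. Section~\ref{sec:fixed} reuses their idea of clause and literal states. We know of no earlier matching upper and lower bounds for BRM, and of no hardness result for residuals that are small compared with the temperature.

Our main reduction starts from smooth label cover~\cite{khot,grsw}. Encoding its constraints in a linear subspace is an idea from~\cite{grsw,brs}, and our action set is a biased long code as in~\cite{dinur}. The bracket in~\eqref{eq:intro} is the logarithm of Specht's ratio~\cite{specht}. Our algorithms use the convexity of the positive part of the residual, which also underlies approximate linear programming~\cite{defarias,desai}. Baird~\cite{baird} mixed residual gradients and semi-gradients, whereas we choose between them by the sign of the residual. Our analysis of this update follows the pattern used for gradient methods in submodular maximization~\cite{hassani}.

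\subsection{Contributions}

First, we construct a convex majorant of the objective whose minimizer attains~\eqref{eq:intro} (Theorem~\ref{thm:upper}). Second, we prove the matching NP-hardness result (Theorem~\ref{thm:hard}), which is the main theorem. It holds with uniform weights and even integer exponents, throughout the contraction regime of~\cite{yang}. Third, we show that the obstruction affects control performance, by finding the exact polynomial-time threshold for the loss of the greedy policy (Theorem~\ref{thm:policy}). For a fixed exponent such as $p=2$, we determine the approximation factor up to an absolute constant (Theorems~\ref{thm:fixed} and~\ref{thm:first}). Finally, we give a first-order method that attains the optimal factor without solving the MDP (Theorem~\ref{thm:first}).

\section{PRELIMINARIES}

\subsection{Notation}

Inequalities, absolute values and maxima of vectors are componentwise. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The all-ones vector is $\mathbf 1$, the $i$-th standard basis vector is $e_i$, and $[\ell]=\{1,\dots,\ell\}$. For positive weights $w_i$ summing to one, $\|x\|_{p,w}=(\sum_iw_i|x_i|^p)^{1/p}$ if $1\le p<\infty$, and $\|x\|_{\infty,w}=\|x\|_\infty$.

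\subsection{Markov decision process}

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition matrix $P$, expected rewards $R$ and a discount factor $\gamma\in(0,1)$. Put $n=|\mathcal S||\mathcal A|$. For $Q\in\mathbb R^n$ and $\lambda>0$, let
\[
V_Q(s)=\lambda\ln\sum_{a}e^{Q(s,a)/\lambda},\qquad
\pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\lambda},\qquad
F_\lambda Q=R+\gamma PV_Q .
\]
For $\lambda=0$ we take $V_Q(s)=\max_aQ(s,a)$ and let $\pi_Q$ be a deterministic greedy policy. The state-action transition matrix of a policy $\pi$ is $P^\pi$. The operator $F_\lambda$ is a $\gamma$-contraction in the $L_\infty$-norm~\cite{geist}, so its fixed point $Q^*_\lambda$ satisfies
\begin{equation}\label{eq:apost}
\|Q-Q_\lambda^*\|_\infty\le\frac{\|F_\lambda Q-Q\|_\infty}{1-\gamma}.
\end{equation}

\subsection{Definitions and lemmas}

\begin{definition}
An \emph{instance} of PSBRM consists of an MDP, a temperature $\lambda\ge0$, an exponent $p\in[1,\infty]$, weights $w$ and a matrix $\Phi\in\mathbb R^{n\times d}$ of full column rank. All data are rational and listed explicitly. We set
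\[
Q_\theta=\Phi\theta,\qquad \delta_\theta=F_\lambda Q_\theta-Q_\theta,\qquad
J(\theta)=\|\delta_\theta\|_{p,w},\qquad J^*=\min_\theta J(\theta).
\]
The instance has \emph{distortion at most $\tau$} if $w_{\min}^{-1/p}\le\tau$. It has \emph{concentrability at most $\kappa$} if $w^\top(P^\pi)^k\le\kappa w^\top$ for all stationary policies $\pi$ and all $k\ge1$.
\end{definition}

Distortion at most $\tau$ gives
\begin{equation}\label{eq:norms}
\|x\|_{p,w}\le\|x\|_\infty\le\tau\|x\|_{p,w}.
\end{equation}
By~\eqref{eq:apost} and~\eqref{eq:norms}, $J$ is coercive, so it has a minimizer $\theta^*$. For uniform weights the distortion is $n^{1/p}$, and the contraction regime of~\cite{yang} is the range $n^{1/p}<1/\gamma$. Every instance has concentrability at most $1/w_{\min}$.

\begin{definition}
For $\Delta\ge0$, let $G_0(\Delta)=\Delta$ and
\[
G_\lambda(\Delta)=\max_{0\le q\le1}\Big\{\lambda\ln\big(1-q+qe^{\Delta/\lambda}\big)-q\Delta\Big\}\qquad(\lambda>0).
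\]
The \emph{threshold curve} for the parameters $(\gamma,\lambda,\tau)$ is
\[
\Psi(r)=r+\gamma\,G_\lambda\Big(\frac{2\tau r}{1-\gamma}\Big).
\]
\end{definition}

With $z=\Delta/\lambda>0$, the maximum is attained at $q=1/z-1/(e^z-1)$, which gives~\eqref{eq:intro}. The derivative in $\Delta$ of the expression in braces lies in $[0,1]$. Hence $G_\lambda$ is nondecreasing and $1$-Lipschitz.

\begin{lemma}\label{lem:tangent}
For all $Q,Q'\in\mathbb R^n$,
\[
0\le F_\lambda Q'-F_\lambda Q-\gamma P^{\pi_Q}(Q'-Q)\le\gamma\,G_\lambda\big(2\|Q'-Q\|_\infty\big)\mathbf 1 .
\]
In particular, every component of $\delta_\theta$ is convex in $\theta$.
\end{lemma}

\begin{proof}
Assume $\Delta:=2\|Q'-Q\|_\infty>0$. Fix a state $s$, and put $u_a=Q'(s,a)-Q(s,a)$ and $\pi_a=\pi_Q(a|s)$. It suffices to show that
\[
V_{Q'}(s)-V_Q(s)-\sum_a\pi_au_a\in[0,G_\lambda(\Delta)].
\]
For $\lambda=0$ and the greedy action $a^*$, this quantity lies between $0$ and $\max_au_a-u_{a^*}\le\Delta$. For $\lambda>0$ it equals $\lambda\ln\sum_a\pi_ae^{u_a/\lambda}-\sum_a\pi_au_a$, which is nonnegative by Jensen's inequality. It is unchanged when a constant is added to $u$, so we may assume $0\le u_a\le\Delta$. Convexity gives $e^{u_a/\lambda}\le1-u_a/\Delta+(u_a/\Delta)e^{\Delta/\lambda}$. The upper bound follows with $q=\sum_a\pi_au_a/\Delta$.
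\end{proof}

\section{A convex majorant of the soft Bellman residual}

The objective is nonconvex only because of the negative part of the residual. We therefore linearize that part and keep the positive part exact.

\begin{theorem}\label{thm:upper}
Given an instance of distortion at most $\tau$ and $\eta\in(0,1)$, one can compute $\theta$ with
\[
J(\theta)\le\Psi(J^*)+\eta
\]
in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\eta)$.
\end{theorem}

\begin{proof}
By value iteration, compute $\tilde Q$ with $\|\tilde Q-Q^*_\lambda\|_\infty\le\eta/4$. Define
\[
\tilde\delta_\theta=F_\lambda\tilde Q+\gamma P^{\pi_{\tilde Q}}(Q_\theta-\tilde Q)-Q_\theta,
\qquad
U(\theta)=\big\|\max\{\delta_\theta,-\tilde\delta_\theta\}\big\|_{p,w}.
\]
Lemma~\ref{lem:tangent}, \eqref{eq:apost} and~\eqref{eq:norms} give
\begin{equation}\label{eq:lin}
0\le\delta_\theta-\tilde\delta_\theta\le\Big[\gamma G_\lambda\Big(\frac{2\tau J(\theta)}{1-\gamma}\Big)+\frac\eta2\Big]\mathbf 1 .
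\end{equation}
Thus $|\delta_\theta|\le\max\{\delta_\theta,-\tilde\delta_\theta\}\le|\delta_\theta|+(\delta_\theta-\tilde\delta_\theta)$, and so
\[
J(\theta)\le U(\theta)\le\Psi(J(\theta))+\eta/2 .
\]
Since $\tilde\delta_\theta$ is affine in $\theta$, each component of $\max\{\delta_\theta,-\tilde\delta_\theta\}$ is convex. These components are nonnegative, so $U$ is convex.

We have $\|\Phi\theta^*-Q_\lambda^*\|_\infty\le w_{\min}^{-1}J(0)/(1-\gamma)$. As $\Phi$ is rational and of full column rank, $\theta^*$ lies in a ball whose radius has polynomial bit length. The Lipschitz constant of $U$ also has polynomial bit length, and $U$ can be evaluated to any precision in polynomial time. The ellipsoid method~\cite{gls} therefore minimizes $U$ over this ball to within $\eta/2$. Its output satisfies $J(\theta)\le U(\theta^*)+\eta/2\le\Psi(J^*)+\eta$.
\end{proof}

The proof bounds the linearization error by its worst case at every state. The next section shows that no polynomial-time algorithm has a better guarantee.

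\section{Hardness of PSBRM beyond the threshold curve}

\subsection{A subspace form of label cover}

A label cover instance consists of a regular graph with vertex set $W$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\psi_{e,v}:[\ell]\to[\ell']$. A labeling $(i_v)_{v\in W}$ satisfies the edge $e=\{u,v\}$ if $\psi_{e,u}(i_u)=\psi_{e,v}(i_v)$. The instance is \emph{$\epsilon$-smooth} if, for every vertex $v$ and all labels $i\ne j$, at most an $\epsilon$-fraction of the edges $e$ at $v$ have $\psi_{e,v}(i)=\psi_{e,v}(j)$.

\begin{proposition}[\cite{khot,grsw}; see also \cite{brs}]\label{prop:lc}
For all $\epsilon,\zeta>0$ there are $\ell,\ell'$ such that it is NP-hard to distinguish $\epsilon$-smooth instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\zeta$-fraction of the edges.
\end{proposition}

\begin{lemma}\label{lem:subspace}
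For all $B,\alpha>0$ there is $\ell$ for which the following problem is NP-hard. The input is a finite set $W$ and a rational basis of a subspace $X\subset\mathbb R\times(\mathbb R^\ell)^W$ whose elements $(t,x)$ satisfy $\mathbf 1^\top x_v=t$ for all $v\in W$. The task is to distinguish two cases.
\begin{itemize}
\item \textup{YES:} $X$ contains a point $(1,x)$ in which every $x_v$ is a standard basis vector.
\item \textup{NO:} for every $(t,x)\in X$ with $\max_v\|x_v\|_1\le B$, some $v$ has $\|x_v\|_\infty\le\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:lc} with $\epsilon=\alpha/(4B)$ and $\zeta=\alpha^2/(8B^2)$. Define $X$ by the equations $\mathbf 1^\top x_v=t$ and
\begin{equation}\label{eq:fold}
\sum_{i:\,\psi_{e,u}(i)=j}x_{u,i}=\sum_{i:\,\psi_{e,v}(i)=j}x_{v,i}
\qquad\text{for all edges }e=\{u,v\}\text{ and all }j\in[\ell'].
\end{equation}
A labeling that satisfies all edges gives the YES case, with $x_v=e_{i_v}$.

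Conversely, suppose that $(t,x)\in X$ has $\|x_v\|_1\le B$ and $|x_{v,i_v}|>\alpha$ for some $i_v$, for every $v$. Choose a uniform vertex $v$ and a uniform edge $e=\{u,v\}$ at $v$. By regularity, $e$ is a uniform edge. Put $j=\psi_{e,v}(i_v)$. By smoothness,
\[
\mathbb E\sum_{i\ne i_v:\ \psi_{e,v}(i)=j}|x_{v,i}|\le\epsilon B=\alpha/4 .
\]
With probability at least $1/2$ this sum is at most $\alpha/2$. In that event the right side of~\eqref{eq:fold} has absolute value at least $\alpha/2$, and hence $\sum_{i:\,\psi_{e,u}(i)=j}|x_{u,i}|\ge\alpha/2$.

Now label the vertices independently, giving a vertex $v'$ the label $i$ with probability $|x_{v',i}|/\|x_{v'}\|_1$. In the event above, $e$ is satisfied with probability at least $(\alpha/B)\cdot\alpha/(2B)$. Some labeling therefore satisfies at least a fraction $\alpha^2/(4B^2)>\zeta$ of the edges. Consequently, if no labeling satisfies more than a $\zeta$-fraction, we are in the NO case.
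\end{proof}

The NO case covers signed vectors of any bounded mass. This is needed because BRM has no hard constraints with which to impose $x\ge0$. Below we assume $X\ne\{0\}$, since the other case is trivial to recognize.

\subsection{The reduction}

\begin{theorem}\label{thm:hard}
Fix rational numbers $\gamma\in(0,1)$, $\lambda\ge0$, $\tau\ge1$, $r>0$ and $\eta>0$, with $\eta<\Psi(r)-r$. For instances of distortion at most $\tau$, it is NP-hard to distinguish
\[
J^*\le r\qquad\text{from}\qquad J^*>\Psi(r)-\eta .
\]
This holds with uniform weights, deterministic transitions and a constant number of actions. The exponent is an even integer $p=O(\log n)$ if $\tau>1$, and $p=\infty$ if $\tau=1$.
\end{theorem}

The idea is to build, for each $v$, a state whose soft value is a sum over labels of one convex function of $x_{v,i}$. A basis vector gains from the curvature of this function, while a vector with small entries sees only its tangent. The best possible difference is exactly $G_\lambda$.

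\begin{proof}
\emph{Step 1: constants.} For a small rational $\xi\in(0,r)$, put
\[
\rho=\frac{r-\xi}{1+\xi},\qquad\Delta=\frac{2\tau\rho}{1-\gamma},
\]
so that $\Psi(\rho)=\rho+\gamma G_\lambda(\Delta)$. By continuity we can choose $\xi$ so that $1+\xi\le\tau$ if $\tau>1$, and
\begin{equation}\label{eq:xi}
\frac{\Psi(\rho)-3\xi}{1+\xi}-\xi>\Psi(r)-\eta .
\end{equation}

Let $\sigma(z)=\lambda\ln(1+e^{z/\lambda})$ if $\lambda>0$, and $\sigma(z)=z_+$ if $\lambda=0$. This function is $1$-Lipschitz. For rational $\beta\ne0$, put $q=\sigma'(-\beta)$ and
\[
D=\sigma(\Delta-\beta)-\sigma(-\beta)-q\Delta .
\]
If $\lambda>0$, then $D=\lambda\ln(1-q+qe^{\Delta/\lambda})-q\Delta$, and $q$ ranges over a dense subset of $(0,1)$. If $\lambda=0$ and $0<\beta<\Delta$, then $D=\Delta-\beta$. In both cases we can fix $\beta$ with $D\ge G_\lambda(\Delta)-\xi$.

Next put $\Lambda=3\tau\Psi(r)$ and $B=2\Lambda/((1-\gamma)\Delta)$. Since $\sigma$ is differentiable at $-\beta$, there is $\alpha>0$ such that
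\begin{equation}\label{eq:taylor}
\sigma(\Delta z-\beta)\le\sigma(-\beta)+q\Delta z+\xi|z|/B\qquad\text{whenever }|z|\le\alpha .
\end{equation}
Let $\ell$ be given by Lemma~\ref{lem:subspace} for $B$ and $\alpha$. Finally, fix an integer $M\ge(\ell|\beta|+\Delta)\Lambda/((1-\gamma)\xi)$. None of these constants depends on the input $(W,X)$.

\emph{Step 2: the instance.} The action set is $\mathcal A=\{0,1\}^\ell$. For $f\in\mathcal A$ write $|f|=\mathbf 1^\top f$. Using the given basis, identify $\theta$ with a point $(t,x)\in X$. Put
\[
y_{v,f}=\Delta\big(f^\top x_v-t/2\big),\qquad h=\lambda\ln|\mathcal A|,\qquad
V_0=-\Delta/2+\sigma(\Delta-\beta)+(\ell-1)\sigma(-\beta).
\]
There is one anchor state $o$. For each $v\in W$ there are a choice state $s_v$, terminal states $z_{v,g}$ for $g\in\mathcal A$, and test states $c_{v,j}$ for $j\in[N]$. The number $N$ is chosen in Step~3. The table specifies the effect of action $f$ in each state.
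\[
\begin{array}{c|c|c|c|c}
\text{state}&\text{next state}&\text{reward}&Q_\theta&\delta_\theta\\ \hline
o&o&(1-\gamma)M-\gamma h&Mt&(1-\gamma)M(1-t)\\
z_{v,g}&z_{v,g}&-\gamma h&y_{v,g}&-(1-\gamma)y_{v,g}\\
s_v&z_{v,f}&-\beta|f|-\gamma h&y_{v,f}-\beta t|f|&-(1-\gamma)y_{v,f}+\beta|f|(t-1)\\
c_{v,j}&s_v&-\rho-\gamma V_0&0&-\rho+\gamma\big(V_{Q_\theta}(s_v)-V_0\big)
\end{array}
\]
The map $\theta\mapsto Q_\theta$ is linear, rational and injective, so it defines a valid $\Phi$. The last column follows because a state whose actions all have $Q$-value $y$ has soft value $y+h$. At a choice state, the sum or maximum over $f$ separates over the labels:
\begin{equation}\label{eq:factor}
V_{Q_\theta}(s_v)=-\frac{\Delta t}{2}+\sum_{i=1}^\ell\sigma(\Delta x_{v,i}-\beta t).
\end{equation}
The rewards may be irrational. We round them in Step~6.

\emph{Step 3: the exponent.} Let $m=|W|$, and let $n_0=|\mathcal A|(1+m+m|\mathcal A|)$ be the number of state-action pairs outside the test states. Then $n=n_0+Nm|\mathcal A|$. If $\tau=1$, take $p=\infty$ and $N=1$.

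If $\tau>1$, let $p$ be the least even integer with $(1+\xi)^p\ge3n_0$, and let $N$ be the largest integer with $n\le\tau^p$. The distortion is then at most $\tau$, and $n$ is polynomial in $m$. Since $\tau^p\ge3n_0$ and $m|\mathcal A|\le n_0$, we have
\[
n\ge\tau^p-n_0\ge\tfrac23\tau^p\ge2n_0 .
\]
The test pairs of any one vertex thus have total weight $(n-n_0)/(mn)\ge1/(2m)\ge(1+\xi)^{-p}$. They share one residual, which we denote by $\delta_\theta(c_v)$. For both choices of $p$ it follows that
\begin{equation}\label{eq:weight}
J(\theta)\ge\frac{|\delta_\theta(c_v)|}{1+\xi}\qquad\text{for every }v\in W.
\end{equation}

\emph{Step 4: the YES case.} Take $t=1$ and standard basis vectors $x_v$. Then $|y_{v,f}|=\Delta/2$, and $V_{Q_\theta}(s_v)=V_0$ by~\eqref{eq:factor}. The residual is $-\rho$ at the test pairs and has absolute value at most $(1-\gamma)\Delta/2=\tau\rho$ elsewhere. If $\tau=1$, then $J(\theta)=\rho$. If $\tau>1$, then
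\[
J(\theta)^p\le\rho^p+\frac{n_0}{n}\tau^p\rho^p\le3n_0\rho^p\le(1+\xi)^p\rho^p .
\]
In both cases $J^*\le r-\xi$.

\emph{Step 5: the NO case.} We claim that
\begin{equation}\label{eq:claim}
\|\delta_\theta\|_\infty\le\Lambda\quad\Longrightarrow\quad\delta_\theta(c_v)\le-\Psi(\rho)+3\xi\ \text{ for some }v\in W .
\end{equation}
Assume the left side. The terminal states give $|y_{v,g}|\le\Lambda/(1-\gamma)$, so every $v$ satisfies
\[
\|x_v\|_1=\frac{\max_gy_{v,g}-\min_gy_{v,g}}{\Delta}\le B .
\]
Hence some $v$ has $\|x_v\|_\infty\le\alpha$. The anchor state gives $|t-1|\le\Lambda/((1-\gamma)M)$, and so $(\ell|\beta|+\Delta)|t-1|\le\xi$. Using~\eqref{eq:factor}, \eqref{eq:taylor} and $\mathbf 1^\top x_v=t$, we obtain
\[
\begin{aligned}
V_{Q_\theta}(s_v)
&\le-\Delta t/2+\ell|\beta||t-1|+\sum_i\sigma(\Delta x_{v,i}-\beta)\\
&\le\ell\sigma(-\beta)+(q-\tfrac12)\Delta t+\ell|\beta||t-1|+\xi\\
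&\le\ell\sigma(-\beta)+(q-\tfrac12)\Delta+2\xi
\;=\;V_0-D+2\xi .
\end{aligned}
\]
Therefore $\delta_\theta(c_v)\le-\rho-\gamma(G_\lambda(\Delta)-3\xi)$, which proves~\eqref{eq:claim}.

If $J(\theta)\le\Psi(r)$, then $\|\delta_\theta\|_\infty\le\Lambda$ by~\eqref{eq:norms}. Now~\eqref{eq:claim} and~\eqref{eq:weight} give $J(\theta)\ge(\Psi(\rho)-3\xi)/(1+\xi)$. The same bound is trivial if $J(\theta)>\Psi(r)$, so it holds for $J^*$.

\emph{Step 6: rounding.} The rewards take a fixed finite set of values. Replace each by a rational number within $\xi$ of it. This changes $J(\theta)$ by at most $\xi$, for every $\theta$. We obtain $J^*\le r$ in the YES case and, by~\eqref{eq:xi}, $J^*>\Psi(r)-\eta$ in the NO case.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:hard} together establish~\eqref{eq:intro}. The number of actions in the reduction depends on the fixed parameters, including $\eta$.

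The theorem also holds for ergodic MDPs, which are assumed in~\cite{yang}. To see this, mix every transition with the uniform distribution, using a small constant probability $\epsilon$. The rewards are bounded by a constant. By~\eqref{eq:apost} and~\eqref{eq:norms}, so is $\|Q_\theta\|_\infty$ whenever $J(\theta)\le\Psi(r)$ in either MDP. For such $\theta$ the two residuals differ by $O(\epsilon)$, which can be absorbed in Step~6.

\subsection{Loss of the greedy policy}

An algorithm might return a large residual and still produce a good policy. We now rule this out in the worst case. Let $\lambda=0$ and $p=\infty$, and define the \emph{loss} of a policy $\pi$ as $\|V^*-V^\pi\|_\infty$, where $V^*$ and $V^\pi$ are the usual value functions. Every greedy policy of the global minimizer $Q_{\theta^*}$ has loss at most $2J^*/(1-\gamma)$~\cite{williams}.

\begin{theorem}\label{thm:policy}
Let $\lambda=0$ and $p=\infty$.
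\begin{enumerate}
\item In polynomial time one can find $\theta$ such that every greedy policy of $Q_\theta$ has loss at most $2J^*/(1-\gamma)^2$.
\item Fix rational $\gamma,\eta\in(0,1)$ and $r>0$. It is NP-hard to distinguish instances with $J^*\le r$ from instances in which, for every $\theta\ne0$, every deterministic greedy policy of $Q_\theta$ has loss at least $(2-\eta)r/(1-\gamma)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, compute $Q_0^*$ and minimize $\|Q_\theta-Q_0^*\|_\infty$, both by linear programming. By~\eqref{eq:apost} the minimum is at most $J^*/(1-\gamma)$. Every greedy action is then within $2J^*/(1-\gamma)$ of optimal in $Q_0^*$-value. Summing over time gives the bound, as in~\cite{singh}.

For the second part, we may scale the rewards and assume $r=1-\gamma$. Put $b=2-\eta$, and apply Lemma~\ref{lem:subspace} with $B=2/(1-\gamma)$ and $\alpha=\eta/4$. For $\theta=(t,x)\in X$ and $f\in\{0,1\}^\ell$, put $y_{v,f}=2f^\top x_v-t$. Consider the following MDP, in which actions are duplicated so that all states have the same number.
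\[
\begin{array}{c|c|c|c|c}
\text{state}&\text{action}&\text{next state}&\text{reward}&Q_\theta\\ \hline
z_{v,f}&\text{any}&z_{v,f}&0&y_{v,f}\\
u_{v,f}&\text{exit}&z_{v,f}&0&y_{v,f}\\
u_{v,f}&\text{stay}&u_{v,f}&-b&\gamma y_{v,f}-bt\\
s_v&\text{exit }i\in[\ell]&z_{v,e_i}&0&y_{v,e_i}\\
s_v&\text{stay}&s_v&-b&(1-b)t
\end{array}
\]
Here $V^*=0$. A deterministic policy that stays at any state has loss $b/(1-\gamma)=(2-\eta)r/(1-\gamma)^2$.

In the YES case $t=1$ and $y_{v,f}=\pm1$. Since $b>1$, we have $V_{Q_\theta}(u_{v,f})=y_{v,f}$ and $V_{Q_\theta}(s_v)=1$. The residual is $0$ in the third row and $\pm(1-\gamma)$ in the other rows. Hence $J^*\le r$.

In the NO case, suppose that $\theta\ne0$ has a greedy policy that never stays. The states $u_{v,f}$ give $(1-\gamma)y_{v,f}\ge-bt$ for all $f$. Since $y_{v,\mathbf 1-f}=-y_{v,f}$, it follows that
\[
\|x_v\|_1=\tfrac12\big(\max_fy_{v,f}-\min_fy_{v,f}\big)\le\frac{bt}{1-\gamma}.
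\]
As $\theta\ne0$, this forces $t>0$. Positive scaling preserves greedy policies, so assume $t=1$. Then $\|x_v\|_1\le B$ for all $v$, and some $v$ has $\|x_v\|_\infty\le\eta/4$. At that $s_v$, every exit has $Q$-value at most $\eta/2-1$, while staying has $Q$-value $\eta-1$. The policy must stay there, a contradiction.
\end{proof}

Thus, among greedy policies of linear $Q$-functions, the best guarantee in terms of $J^*$ that is attainable in polynomial time is worse than that of the global minimizer by exactly $1/(1-\gamma)$, unless $\mathrm P=\mathrm{NP}$.

\section{Limiting Analysis of the Threshold}

\subsection{Low and high temperature}

We first express the threshold as an approximation factor. Upper bounds are understood up to the additive error $\eta$ of Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:ratio}
Fix rational $\gamma\in(0,1)$, $\lambda\ge0$ and $\tau\ge1$. On instances of distortion at most $\tau$, PSBRM can be approximated in polynomial time within the factor
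\[
1+\frac{2\gamma\tau}{1-\gamma},
\]
and approximation within any smaller constant factor is NP-hard. For $p=\infty$ this factor is $(1+\gamma)/(1-\gamma)$. Moreover, if $\lambda>0$, then
\[
0<\Psi(r)-r\le\frac{\gamma\tau^2r^2}{2\lambda(1-\gamma)^2}\qquad\text{for all }r>0,
\]
and the upper bound is asymptotically exact as $r\to0$.
\end{corollary}

\begin{proof}
We have $G_\lambda(\Delta)\le\Delta$, and the closed form shows that $G_\lambda(\Delta)/\Delta\to1$ as $\Delta\to\infty$. The first claim follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:hard} with $r$ large. For $\lambda,\Delta>0$, strict concavity of the logarithm and Hoeffding's lemma give $0<G_\lambda(\Delta)\le\Delta^2/(8\lambda)$. Finally, the bracket in~\eqref{eq:intro} equals $z^2/8+o(z^2)$ as $z\to0$.
\end{proof}

For uniform weights and $\tau=n^{1/p}$, the constant of~\cite{yang} is $1+2\gamma\tau/(1-\gamma\tau)$. It agrees with the computational threshold at $p=\infty$. At $\gamma\tau=1$ that constant diverges, while the threshold stays finite. The corollary also shows that smoothing gives a near-optimal residual once $\lambda$ is large compared with $\tau^2J^*/(1-\gamma)^2$.

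\subsection{Features containing a constant}

A constant feature is often included in practice. In the $L_\infty$-norm it removes exactly half of the gap.

\begin{corollary}
Let $p=\infty$ and $\tau=1$, and consider instances in which $\mathbf 1$ lies in the range of $\Phi$. Theorems~\ref{thm:upper} and~\ref{thm:hard} hold for these instances with $\Psi(r)$ replaced by $(r+\Psi(r))/2$. The optimal factor is then $1/(1-\gamma)$.
\end{corollary}

\begin{proof}
Adding $c\mathbf 1$ to $Q$ subtracts $(1-\gamma)c\mathbf 1$ from its residual $\delta$. The best shift therefore gives the value $(\max\delta-\min\delta)/2$.

For the upper bound, minimize the convex function $(\max\delta_\theta-\min\tilde\delta_\theta)/2$ and then shift. By~\eqref{eq:lin}, this function dominates the shifted residual, and its value at $\theta^*$ is at most $(J^*+\Psi(J^*))/2+\eta/4$.

For the lower bound, add to the instance of Theorem~\ref{thm:hard} an absorbing state with $Q_\theta=0$ and reward $\rho-\gamma h$, whose residual is $\rho$. Then add the constant feature. The YES case is unchanged. In the NO case, take a point with $J\le\Psi(r)$, and let $\delta$ be its residual with the constant coefficient set to zero. One entry of $\delta$ equals $\rho$, and $\max\delta-\min\delta\le2\Psi(r)$. Hence $\|\delta\|_\infty\le3\Psi(r)=\Lambda$, and~\eqref{eq:claim} gives $J\ge(\rho+\Psi(\rho)-3\xi)/2$. Take $\xi$ small and round as before.
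\end{proof}

\subsection{Fixed exponents}\label{sec:fixed}

When $p$ is fixed, the distortion grows with $n$, and concentrability is the more informative parameter. Theorem~\ref{thm:first} below attains the factor $1+2\gamma\kappa^{1/p}/(1-\gamma)$. We show that this is optimal up to an absolute constant.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c_0>0$ with the following property. Fix rational $\gamma\in(0,1)$, $\lambda\ge0$ and $p\in[1,\infty)$, and consider instances with uniform weights and three actions.
\begin{enumerate}
\item Let $\kappa=33N$ for a positive integer $N$. On instances of concentrability at most $\kappa$, it is NP-hard to approximate $J^*$ within $c_0\gamma\kappa^{1/p}/(1-\gamma)$, whenever this number exceeds one.
\item For every $\eta\in(0,1/p)$, it is NP-hard to approximate $J^*$ within $n^{1/p-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
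Consider 3CNF formulas in which every clause has three literals and every variable occurs in five clauses. Feige~\cite{feige} showed that, for some absolute $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$-fraction of the clauses.

Given such a formula with $m$ clauses, let $\theta$ have one coordinate for each of its $3m/5$ variables. Give the two literals of variable $j$ the values $\theta_j$ and $-\theta_j$. The MDP has three kinds of states.
\begin{itemize}
\item Each literal is an absorbing state, with reward $0$ and $Q_\theta$ equal to the value of the literal.
\item Each clause is a state whose actions lead to its three literals, with reward $0$ and $Q_\theta$ equal to the value of the chosen literal.
\item Each clause has $N$ test states that lead to it, with reward $-\gamma b$ and $Q_\theta=0$.
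\end{itemize}
There are $(N+11/5)m$ states. Put $\omega=(N+11/5)^{-1/p}$ and $h=\lambda\ln3$. Choose a positive integer $b\ge2h(N+3)/(1-\gamma)$, so that $h\le\omega(1-\gamma)b/2$.

If the formula is satisfiable, take $\theta_j=\pm b$ according to a satisfying assignment. The residual has absolute value at most $h$ at test states and at most $(1-\gamma)b+h$ elsewhere. Hence
\[
J^*\le(11/5)^{1/p}\omega(1-\gamma)b+h\le3\omega(1-\gamma)b .
\]
In the other case, fix any $\theta$ and declare variable $j$ true when $\theta_j>0$. In at least $\epsilon_0m$ clauses all literals have nonpositive values. Their test states have residual at most $-\gamma(b-h)$, so
\[
J^*\ge(\epsilon_0N)^{1/p}\omega\gamma(b-h)\ge\epsilon_0N^{1/p}\omega\gamma b/2 .
\]
The ratio of the two bounds is $\epsilon_0\gamma N^{1/p}/(6(1-\gamma))$.

Every state is reachable from at most $1+5+5N\le11N$ states, each of weight $3/n$. The concentrability is therefore at most $33N$, and the first part follows with $c_0=\epsilon_0/200$. For the second part, take $N=m^k$ with a large constant $k$, and note that $n\le10m^{k+1}$.
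\end{proof}

In particular, for the usual least-squares residual and fixed $\gamma$, the best polynomial-time factor is $n^{1/2+o(1)}$ unless $\mathrm P=\mathrm{NP}$.

\section{Algorithms for PSBRM}

The algorithm of Theorem~\ref{thm:upper} first solves the MDP. We now look for a method that, like gradient descent, only updates $\theta$ from the current residual.

\subsection{Limitation of gradient descent}

\begin{proposition}
For every $\gamma>2/3$ and $\lambda\ge0$, there is an MDP with six states, two actions, one feature and uniform weights such that, for every $p\in[1,\infty]$, $J^*=0$ and $J$ has a local minimizer with positive value.
\end{proposition}

\begin{proof}
Take absorbing states $z_+$ and $z_-$ with $Q_\theta(z_\pm,\cdot)=\pm\theta$. Take a state $s$ whose actions $\pm$ lead to $z_\pm$, with $Q_\theta(s,\pm)=\pm\theta$. Three further states lead to $s$ and have $Q_\theta=0$. For $b>0$, choose the rewards $R=Q_b-\gamma PV_{Q_b}$, so that $J(b)=0$.

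The residual has absolute value $(1-\gamma)|\theta-b|$ at the first three states. At the other three it equals $\gamma(V_{Q_\theta}(s)-V_{Q_b}(s))$, and $V_{Q_\theta}(s)$ is even in $\theta$. Hence
\[
J(-b)=2^{-1/p}\cdot2(1-\gamma)b,\qquad J(0)\ge2^{-1/p}\gamma(b-\lambda\ln2).
\]
For large $b$ we get $J(-b)<J(0)$. Since $J$ is coercive, its minimum over $(-\infty,0]$ is attained at a negative $\theta$. This point is a local minimizer, and its residual at $z_+$ is nonzero.
\end{proof}

Stationarity, and even local minimality, therefore implies no finite approximation factor.

\subsection{A corrected first-order method}

For $z\ne0$ and $p<\infty$, define $\nu(z)\in\mathbb R^n$ by
\[
\nu(z)_i=w_i\,\mathrm{sgn}(z_i)\big(|z_i|/\|z\|_{p,w}\big)^{p-1}.
\]
For $p=\infty$, let $\nu(z)=\mathrm{sgn}(z_j)e_j$, where $j$ maximizes $|z_j|$. Put $\nu(0)=0$. By direct computation and H\"older's inequality,
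\begin{equation}\label{eq:dual}
\nu(z)^\top z=\|z\|_{p,w},\qquad|\nu(z)|^\top|z'|\le\|z'\|_{p,w}\quad\text{for all }z'.
\end{equation}
Let $H_\theta=(\gamma P^{\pi_{Q_\theta}}-I_n)\Phi$. For $\lambda>0$, $1<p<\infty$ and $\delta_\theta\ne0$, the gradient of $J$ is $H_\theta^\top\nu(\delta_\theta)$. We use instead the direction
\begin{equation}\label{eq:g}
g(\theta)=H_\theta^\top\Big[\nu(\delta_\theta)_++K\,\nu\big((\delta_\theta)_+\big)\Big]+\Phi^\top\nu(\delta_\theta)_-,
\qquad K=\frac{\gamma\kappa^{1/p}}{1-\gamma}.
\end{equation}
It drops the next-state term where the residual is negative and gives extra weight to the positive residuals.

\begin{algorithm}[h]
\caption{Sign-Corrected Descent for PSBRM}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta_0$, a step size $\alpha>0$, a number of steps $T$ and a concentrability bound $\kappa$
\For{$k=0,\dots,T-1$}
\State Compute $\delta_{\theta_k}$, and then $g(\theta_k)$ from~\eqref{eq:g}
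\State $\theta_{k+1}=\theta_k-\alpha\,g(\theta_k)$
\EndFor
\State Return an iterate with the smallest value of $J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:first}
Suppose the concentrability is at most $\kappa$. For all $\theta,\theta'\in\mathbb R^d$,
\begin{equation}\label{eq:key}
g(\theta)^\top(\theta-\theta')\ge J(\theta)-(1+2K)J(\theta').
\end{equation}
Let $\Gamma=2(1+K)\max_i\|\Phi^\top e_i\|_2$, and let $R_0>0$ satisfy $R_0\ge\|\theta_0-\theta^*\|_2$. With $\alpha=R_0/(\Gamma\sqrt T)$, Algorithm~\ref{alg} returns $\theta$ with
\[
J(\theta)\le\Big(1+\frac{2\gamma\kappa^{1/p}}{1-\gamma}\Big)J^*+\frac{\Gamma R_0}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
Write $\delta=\delta_\theta$, $\delta'=\delta_{\theta'}$, $\nu=\nu(\delta)$ and $\mu=\nu(\delta_+)$, and drop the subscripts of $\|\cdot\|_{p,w}$. The lower bound of Lemma~\ref{lem:tangent} at $Q_\theta$ gives
\begin{equation}\label{eq:a}
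H_\theta(\theta-\theta')\ge\delta-\delta' .
\end{equation}
Put $E=F_\lambda Q_{\theta'}-F_\lambda Q_\theta$ and $\pi=\pi_{Q_{\theta'}}$. The same bound at $Q_{\theta'}$ gives
\[
E\le\gamma P^\pi(Q_{\theta'}-Q_\theta)=\gamma P^\pi(E+\delta-\delta').
\]
The matrix $(I_n-\gamma P^\pi)^{-1}$ is nonnegative. Hence $E\le\Omega(\delta-\delta')$, where $\Omega=\sum_{k\ge1}(\gamma P^\pi)^k$, and so
\begin{equation}\label{eq:b}
\Phi(\theta-\theta')=\delta'-\delta-E\ge\delta'-\delta-\Omega(\delta_++|\delta'|).
\end{equation}
By Jensen's inequality and concentrability, $\|(P^\pi)^kz\|\le\kappa^{1/p}\|z\|$ for all $z$. Thus $\|\Omega z\|\le K\|z\|$.

Multiply~\eqref{eq:a} by $(\nu_++K\mu)^\top$ and~\eqref{eq:b} by $\nu_-^\top$, which are nonnegative, and add. Using~\eqref{eq:dual} and $\mu^\top\delta=\|\delta_+\|$, we get
\[
\begin{aligned}
g(\theta)^\top(\theta-\theta')
&\ge\nu^\top(\delta-\delta')+K\mu^\top(\delta-\delta')-\nu_-^\top\Omega(\delta_++|\delta'|)\\
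&\ge J(\theta)-J(\theta')+K\big(\|\delta_+\|-J(\theta')\big)-K\big(\|\delta_+\|+J(\theta')\big).
\end{aligned}
\]
This is~\eqref{eq:key}.

Taking $z'=\mathbf 1$ in~\eqref{eq:dual} shows that $\|\nu\|_1\le1$ and $\|\mu\|_1\le1$. Hence $\|g(\theta)\|_2\le\Gamma$. By~\eqref{eq:key},
\[
\|\theta_{k+1}-\theta^*\|_2^2\le\|\theta_k-\theta^*\|_2^2-2\alpha\big(J(\theta_k)-(1+2K)J^*\big)+\alpha^2\Gamma^2 .
\]
Summing over $k<T$ and dividing by $2\alpha T$ completes the proof.
\end{proof}

One step of Algorithm~\ref{alg} has the same order of cost as a gradient step. With the choice $\kappa=1/w_{\min}$, which is always valid, its factor is at most $1+2\gamma\tau/(1-\gamma)$ on instances of distortion at most $\tau$. By Corollary~\ref{cor:ratio}, no polynomial-time algorithm has a smaller factor on that class unless $\mathrm P=\mathrm{NP}$.

\end{document}
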